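\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{How Much Variance Survives Zero-Sum Langevin Noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel Langevin chains can be driven by Gaussian draws that sum to zero
across chains. On a quadratic target this removes the noise from the ensemble
mean. On an $m$-strongly convex, $L$-smooth target in $\R^d$ with
$\rho$-Lipschitz Hessian, Farell proved that a last-step linear estimate has at
most $15.6\,\lambda\rho^2dL/m^4$ times the variance obtained with independent
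chains, once the run is long enough. Here $\lambda$ is the largest eigenvalue
of the cross-chain correlation matrix. We give a proof of about one page. A
summation by parts writes the output of one chain as a linear function of its
noise plus a remainder. The Poincar\'e inequality bounds the remainder relative
to the linear part, and Mehler's formula turns this relative error into the
variance ratio. The proof needs no products of random Jacobians and no lower
bound on the variance of independent chains. It also gives the smaller factor
$2\lambda\rho^2d/m^3$, for every run length and every linear estimate,
time averages included.
\end{abstract}

\section{Introduction}

Suppose we estimate a posterior mean by averaging $K$ Langevin chains. If
their Gaussian draws sum to zero at every step, the average receives no noise
directly. Noise can still reach it through the gradients, which the chains
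evaluate at different random points. That route is closed when the gradient is
affine. How much variance comes back when it is not?

Farell~\cite{farell} studies this coupling for the unadjusted Langevin
algorithm (ULA). Theorems~1 and~2 of that paper are exact identities for
quadratic targets and Gaussian states, each obtained by a direct calculation.
Theorem~3 answers the question above. It is the one with a substantial proof,
and it is our subject. Take an $m$-strongly convex, $L$-smooth potential on
$\R^d$ with $\rho$-Lipschitz Hessian, a common deterministic start and a
zero-sum noise correlation matrix $C$. For $a\ne0$, step size
$0<\eta\le1/(2L)$ and horizon $T\ge\lceil\ln(3/2)/(\eta L)\rceil$, the theorem
says that the ensemble mean $\bar X_T$ satisfies
\begin{equation}\label{eq:farell}
 \frac{\Var_C(a^\top\bar X_T)}{\Var_{\rm iid}(a^\top\bar X_T)}
 \le 15.6\,\lambda_{\max}(C)\,\frac{\rho^2dL}{m^4}.
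\end{equation}

The original proof estimates the numerator and the denominator separately.
Both estimates differentiate the final state with respect to each earlier
draw, so both have to control time-ordered products of random matrices. We
estimate neither quantity. The ratio is governed by the fraction of one
chain's variance that is nonlinear in its noise. To bound that fraction, it is
enough to exhibit one linear function of the noise that approximates the
chain's output with small relative error.

\paragraph{Contributions.}
We prove \eqref{eq:farell} from a summation by parts, the contraction of the
gradient step, and two textbook facts about Gaussian vectors. The complete
argument is identity~\eqref{eq:parts} together with
Appendices~\ref{app:hermite} and~\ref{app:nonquadratic}. It uses no result
of~\cite{farell}.

The shorter argument proves a stronger statement (Theorem~\ref{thm:main}). The
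horizon condition and a factor $L/m$ disappear, the constant drops to $2$, the
step size may be twice as large, and time averages are covered. The case of
\eqref{eq:parts} with a constant remainder is Farell's Theorem~1
(Proposition~\ref{prop:panel}), so the quadratic and nonquadratic results come
from the same identity.

\section{Background}\label{sec:background}

\subsection{Coupled chains and linear estimates}
For a potential $U$ on $\R^d$ and $K\ge2$ chains, the ULA update is
\begin{equation}\label{eq:ula}
 X_{t+1}^{(i)}=X_t^{(i)}-\eta\nabla U(X_t^{(i)})+\sqrt{2\eta}\,\xi_t^{(i)},
 \qquad 0\le t<T.
\end{equation}
The innovations $\xi_t^{(i)}$ are jointly Gaussian with mean zero, independent
across time, and $\Cov(\xi_t^{(i)},\xi_t^{(j)})=C_{ij}I_d$. We use the
terminology of~\cite{farell}. The matrix $C$ is \emph{admissible} when
$C\succeq0$ and $C_{ii}=1$ for all $i$. It is \emph{zero-sum} when also
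$\alpha(C):=K^{-2}\sum_{i,j}C_{ij}=0$, which is equivalent to $C\mathbf1=0$.
The main example is the centered coupling
$C_\star=(KI_K-\mathbf1\mathbf1^\top)/(K-1)$. The subscript in $\Var_C$ names
the coupling, and $\Var_{\rm iid}$ stands for $C=I_K$.

A bar denotes an average over chains. A \emph{linear estimate} is
\[
 \widehat\theta=\sum_{t=0}^T a_t^\top\bar X_t,\qquad a_0,\ldots,a_T\in\R^d .
\]
We drop the chain index when discussing one chain, and write
$\xi=(\xi_0,\ldots,\xi_{T-1})$ for its noise history and $X=(X_1,\ldots,X_T)$
for its path. Both lie in $\R^{dT}$ with the Euclidean norm. Under any
admissible $C$, each history is standard Gaussian and
$\Cov(\xi^{(i)},\xi^{(j)})=C_{ij}I_{dT}$.

\subsection{Two Gaussian facts}
Let $Z\sim N(0,I_n)$. We quote only the following two results.

The \emph{Gaussian Poincar\'e inequality}~\cite[Theorem~3.20]{blm} says that
$\Var f(Z)\le\E\|\nabla f(Z)\|^2$ for every Lipschitz $C^1$ function
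$f:\R^n\to\R$.

For square-integrable $F$, let $F-\E F=\sum_{r\ge1}F_r$ be the orthogonal
expansion by Hermite degree, and let $v_r=\E F_r(Z)^2$. Thus $F_1$ is the
projection of $F$ onto the linear functions, and $\Var F=\sum_rv_r$. If
$(Z,Z')$ is jointly Gaussian with $Z'\sim N(0,I_n)$ and $\Cov(Z,Z')=cI_n$, then
\emph{Mehler's formula}~\cite{janson} says that
\begin{equation}\label{eq:mehler}
 \Cov\bigl(F(Z),F(Z')\bigr)=\sum_{r\ge1}c^rv_r .
\end{equation}

\subsection{Related work}\label{sec:related}
Antithetic sampling is due to Hammersley and Morton~\cite{hammersley}.
Frigessi, G{\aa}semyr and Rue~\cite{frigessi} and Craiu and Meng~\cite{craiu}
apply it to parallel Markov chains, and N\"usken and Pavliotis~\cite{nusken}
optimize couplings of continuous-time samplers for asymptotic variance. The
only earlier proof of \eqref{eq:farell} that we know is
in~\cite[Appendix~E]{farell}, which remarks that its constant could be halved.
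We keep from that proof the idea of combining the Poincar\'e inequality with
the Lipschitz bound on the Hessian. We apply them to a remainder along one
path, where Farell applies them to the mean of the coupled ensemble.

The Hermite description of zero-sum noise is also known. Farell sums
\eqref{eq:mehler} over pairs of chains and uses it on noise histories to bound
the worst-case loss from coupling~\cite[Theorem~2 and Corollary~5]{farell}.
Zhu, Wang, Chen and Lu compute the same spectrum for
$C_\star$~\cite[Lemma~6]{zhu}. Bounding all degrees above one by the second is
a standard form of Gebelein's inequality~\cite[Proposition~9]{npy}. Here we use
this description to prove the gain in \eqref{eq:farell} as well.

The remaining ingredients are familiar in other settings. The Poincar\'e
inequality for a contractive path follows from the transport inequality of
Djellout, Guillin and Wu~\cite[Corollary~3.5]{dgw}; we include its short direct
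proof. The recursion \eqref{eq:weights} is the discrete adjoint equation of
optimal control. Pinto and Neal~\cite{pinto} and Piponi, Hoffman and
Sountsov~\cite{piponi} drive a chain for a Gaussian approximation with the
sampler's own noise and use it as a control variate. Our linear approximation
is of that kind, but it appears only in the analysis.

\section{Backward weights and quadratic targets}\label{sec:quadratic}

If the Hessian at step $t$ were a known matrix $H_t$, we could compute the
weight of each draw in an estimate by working backward from the last step. We
can define those weights on any target and keep track of the error. Choose
deterministic symmetric matrices $H_0,\ldots,H_T$ and set
\begin{equation}\label{eq:weights}
 b_T=0,\qquad b_{t-1}=a_t+(I-\eta H_t)\,b_t\qquad(t=T,\ldots,0).
\end{equation}
Substitute $a_t=b_{t-1}-(I-\eta H_t)b_t$, collect the terms in each $b_t$, and
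use \eqref{eq:ula}. For one chain this gives
\begin{align}
 \sum_{t=0}^Ta_t^\top X_t
 &=b_{-1}^\top X_0+\sum_{t=0}^{T-1}b_t^\top\bigl(X_{t+1}-(I-\eta H_t)X_t\bigr)
 \notag\\
 &=b_{-1}^\top X_0+\sqrt{2\eta}\sum_{t=0}^{T-1}b_t^\top\xi_t
   -\eta\sum_{t=0}^{T-1}b_t^\top\bigl(\nabla U(X_t)-H_tX_t\bigr).
 \label{eq:parts}
\end{align}
The three terms are the start, a linear function of the noise, and a remainder.
On a quadratic target we can make the remainder constant, and the exact
covariance formula follows.

\begin{proposition}[Panel covariance; Farell's Theorem~1]\label{prop:panel}
Let $U(x)=\frac12(x-\mu)^\top H(x-\mu)$ with $H$ symmetric. Let $B$ and $C$ be
admissible, and let the starts be independent of the innovations with
$\Cov(X_0^{(i)},X_0^{(j)})=B_{ij}\Sigma_0$. Given finitely many estimates
$\widehat\theta_\ell=\sum_{t=0}^Tw_{\ell t}u_\ell^\top\bar X_t$, put
$b_{\ell,s}=\sum_{t=s+1}^Tw_{\ell t}(I-\eta H)^{t-1-s}u_\ell$. Their covariance
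matrix is $\alpha(B)M_0+\alpha(C)M_\xi$, where
\[
 (M_0)_{\ell k}=b_{\ell,-1}^\top\Sigma_0\,b_{k,-1},\qquad
 (M_\xi)_{\ell k}=2\eta\sum_{s=0}^{T-1}b_{\ell,s}^\top b_{k,s}
\]
define positive semidefinite matrices. If $M_\xi\ne0$, then $C$ minimizes the
covariance in the positive-semidefinite order exactly when it is zero-sum.
\end{proposition}

\emph{Proof sketch.} Take $H_t=H$ in \eqref{eq:parts}, average over chains and
compute covariances (Appendix~\ref{app:panel}). This is a rearrangement of
Farell's calculation, which was already short. The later sections use only
\eqref{eq:parts}.

\section{Nearly linear observables}\label{sec:hermite}

Zero-sum noise cancels every linear function of the noise history. An
observable close to such a function should therefore lose most of its
variance. We want to measure closeness against the variance of the linear
function, because that variance is explicit.

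\begin{lemma}[Relative error bounds the variance ratio]\label{lem:angle}
Let $C$ be admissible and zero-sum. Let $F$ be a square-integrable function of
a noise history, and put $\bar F=K^{-1}\sum_iF(\xi^{(i)})$. For every nonzero
linear function $G$ of the history,
\begin{equation}\label{eq:angle}
 \Var_C(\bar F)\le\lambda_{\max}(C)\,\frac{\Var(F-G)}{\Var G}\,
 \Var_{\rm iid}(\bar F).
\end{equation}
\end{lemma}

\emph{Proof sketch.} Treat covariance as an inner product, and let $\beta$ be
the angle between $F$ and $G$. At most a fraction $\sin^2\beta$ of $\Var F$
lies in Hermite degrees above one. By \eqref{eq:mehler}, the coupling removes
degree one and inflates the others by at most $\lambda_{\max}(C)$. Now read the
angle from the other side. The squared distance from $G$ to the line spanned by
$F$ is $\sin^2\beta\cdot\Var G$, and it cannot exceed $\Var(F-G)$
(Appendix~\ref{app:hermite}).

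That exchange of $F$ and $G$ is why we need no lower bound on the iid variance.
The lemma does not require the relative error to be small. It is also the only
place where the coupling enters the proof of \eqref{eq:farell}.

\section{The variance ratio for nonquadratic targets}\label{sec:nonquadratic}

When the Hessian varies, the remainder in \eqref{eq:parts} is random. We take
$H_t$ to be the Hessian at the expected state $\E X_t$. The remainder, viewed
as a function of the path, then has zero gradient at the expected path. Its
variance is small as long as the Hessian changes little over the region that
one chain explores.

\begin{theorem}[Variance ratio for all linear estimates]\label{thm:main}
Suppose that $mI\preceq\nabla^2U\preceq LI$ with $m>0$, and that
$\|\nabla^2U(x)-\nabla^2U(y)\|_{\rm op}\le\rho\|x-y\|$ for all $x,y$. Let the
chains share a deterministic start, and let $C$ be admissible and zero-sum.
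For $0<\eta\le1/L$, every $T\ge1$ and every linear estimate $\widehat\theta$,
\begin{equation}\label{eq:main}
 \Var_C(\widehat\theta)\le 2\,\lambda_{\max}(C)\,\frac{\rho^2d}{m^3}\,
 \Var_{\rm iid}(\widehat\theta).
\end{equation}
\end{theorem}

\emph{Proof sketch.} The linear term in \eqref{eq:parts} has variance
$2\eta\sum_t\|b_t\|^2$. Each state appears in just one summand of the
remainder, whose gradient has norm at most $\eta\rho\|b_t\|\,\|X_t-\E X_t\|$.
Because the gradient step contracts, the path has Poincar\'e constant at most
$2/(\eta m^2)$ and $\E\|X_t-\E X_t\|^2\le2d/m$. The remainder therefore has
variance at most $(2\rho^2d/m^3)\cdot2\eta\sum_t\|b_t\|^2$. The sum of squared
weights cancels in \eqref{eq:angle}, so we never have to estimate it
(Appendix~\ref{app:nonquadratic}).

\begin{corollary}[Last-step estimates; Farell's Theorem~3]\label{cor:farell}
Under the assumptions of Theorem~\ref{thm:main}, inequality~\eqref{eq:farell}
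holds for every $a\ne0$, even with $2$ in place of $15.6$.
\end{corollary}

\begin{proof}
Take $a_T=a$ and all other $a_t=0$, and use $L/m\ge1$. The denominator is
nonzero because, for independent chains, $a^\top\bar\xi_{T-1}$ is nondegenerate
and independent of the past.
\end{proof}

For the centered coupling $\lambda_{\max}(C_\star)=K/(K-1)\le2$. Centering
thus reduces the variance of every nonconstant linear estimate whenever
$\rho^2d/m^3<1/4$. The corresponding condition in~\cite{farell} is
$\rho^2dL/m^4\le1/32$, for last-step estimates. Table~\ref{tab:compare} shows
what has become of each step of the original proof.

\begin{table}[ht]
\centering\small
\caption{The four steps of~\cite[Appendix~E]{farell} and their counterparts.
Step~4 is the source of the factor $L$ and of the horizon condition in
\eqref{eq:farell}.}
\label{tab:compare}
\medskip
\begin{tabular}{p{.53\linewidth}p{.39\linewidth}}
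\toprule
Original proof & This proof\\
\midrule
1. Bound the spread of the coupled ensemble, using integrated Hessians and a
cross-term identity.
& Bound the variance of one chain by contraction.\\[3pt]
2. Apply Poincar\'e with a singular covariance, then remove the Jacobian
component common to all chains.
& Sum Mehler's formula, and apply the ordinary Poincar\'e inequality to one
path.\\[3pt]
3. Telescope random Jacobian products against the product along the ensemble
mean, and sum over lags.
& Not needed. In \eqref{eq:parts} the weights are deterministic, and their
size cancels.\\[3pt]
4. Bound the iid variance from below by Stein's identity and an expansion of
short Jacobian products.
& Not needed.\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations and conclusion}

Theorem~\ref{thm:main} keeps Farell's assumptions of global strong convexity, a
common deterministic start and a fixed Gaussian coupling. It therefore does not
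reach the logistic posteriors with unpenalized intercepts studied
in~\cite{farell}, nor Metropolis-adjusted chains. We prove the ratio bound
directly and do not reprove the separate estimates of its numerator and
denominator, which are intermediate steps there. We have not optimized the
constant $2$.

The proof reduces a question about $K$ dependent chains to one about a single
chain: how well does a linear function of its noise approximate its output?
Lemma~\ref{lem:angle} applies to any sampler whose output is a square-integrable
function of its own Gaussian draws. For ULA, linearizing at the expected path
answers the question with relative variance at most $2\rho^2d/m^3$.

\appendix

\section{Panel-covariance proof}\label{app:panel}

\begin{proof}[Proof of Proposition~\ref{prop:panel}]
With $H_t=H$ and $a_t=w_{\ell t}u_\ell$, the solution of \eqref{eq:weights} is
$b_s=b_{\ell,s}$. Since $\nabla U(x)-Hx=-H\mu$, averaging \eqref{eq:parts} over
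chains gives
\[
 \widehat\theta_\ell=\text{constant}+b_{\ell,-1}^\top\bar X_0
 +\sqrt{2\eta}\sum_{s=0}^{T-1}b_{\ell,s}^\top\bar\xi_s .
\]
The vectors $\bar X_0,\bar\xi_0,\ldots,\bar\xi_{T-1}$ are independent, with
$\Cov(\bar X_0)=\alpha(B)\Sigma_0$ and $\Cov(\bar\xi_s)=\alpha(C)I_d$. This
yields the formula, and $M_0$ and $M_\xi$ are Gram matrices. If $M_\xi\ne0$,
minimizing the covariance means minimizing $\alpha(C)\ge0$. The value zero is
attained, for instance by $C_\star$, so the minimizers are the zero-sum
matrices.
\end{proof}

\section{Relative-error proof}\label{app:hermite}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
Since $|C_{ij}|\le1$, formula \eqref{eq:mehler} gives
\[
 \Cov\bigl(F(\xi^{(i)}),F(\xi^{(j)})\bigr)\le C_{ij}v_1+C_{ij}^2(\Var F-v_1).
\]
Sum over $i$ and $j$. We have $\sum_{i,j}C_{ij}=0$ and
$\sum_{i,j}C_{ij}^2=\tr C^2\le\lambda_{\max}(C)\tr C=\lambda_{\max}(C)K$, so
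\[
 \Var_C(\bar F)\le\lambda_{\max}(C)\,(\Var F-v_1)/K .
\]
Because $G$ is linear, $\Cov(F,G)^2=\Cov(F_1,G)^2\le v_1\Var G$. Hence
\begin{align*}
 (\Var F-v_1)\Var G
 &\le\Var F\,\Var G-\Cov(F,G)^2\\
 &=\Var F\,\Var(F-G)-\Cov(F,F-G)^2\;\le\;\Var F\,\Var(F-G),
\end{align*}
where the equality follows by expanding its right side. The last two displays
and $\Var_{\rm iid}(\bar F)=(\Var F)/K$ give \eqref{eq:angle}.
\end{proof}

\section{Contraction and the nonquadratic remainder}\label{app:nonquadratic}

What is left concerns one chain. Both estimates that we need for it come from
comparing two runs with the same start.

\begin{lemma}[Fluctuations of one path]\label{lem:path}
Under the assumptions of Theorem~\ref{thm:main}, for every Lipschitz $C^1$
function $h:\R^{dT}\to\R$ and every $t\le T$,
\[
 \Var h(X)\le\frac{2}{\eta m^2}\,\E\|\nabla h(X)\|^2,\qquad
 \E\|X_t-\E X_t\|^2\le\frac{2d}{m}.
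\]
\end{lemma}

\begin{proof}
Let $q=1-\eta m\in[0,1)$. The map $\varphi(x)=x-\eta\nabla U(x)$ is
$q$-Lipschitz, since $0\preceq I-\eta\nabla^2U\preceq qI$. Paths $X,X'$ driven
by histories $\xi,\xi'$ satisfy $X_0=X_0'$ and
\begin{equation}\label{eq:two-runs}
 X_{t+1}-X_{t+1}'=\varphi(X_t)-\varphi(X_t')+\sqrt{2\eta}\,(\xi_t-\xi_t').
\end{equation}
The triangle inequality in $\R^{dT}$ gives
$\|X-X'\|\le q\|X-X'\|+\sqrt{2\eta}\,\|\xi-\xi'\|$. So the $C^1$ map
$\xi\mapsto X$ is Lipschitz with constant $\sqrt{2\eta}/(\eta m)$; in
particular $X$ is square-integrable. The first claim is the Gaussian
Poincar\'e inequality for $\xi\mapsto h(X)$, with the chain rule.

Now let $\xi'$ be an independent copy of $\xi$, so that
$s_t:=\E\|X_t-\E X_t\|^2=\frac12\E\|X_t-X_t'\|^2$. The noise in
\eqref{eq:two-runs} is centered and independent of $(X_t,X_t')$, and so
$s_{t+1}\le q^2s_t+2\eta d$. From $s_0=0$ we get
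$s_t\le2\eta d/(1-q^2)\le2d/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $H_t=\nabla^2U(\E X_t)$ in \eqref{eq:weights}. Define two functions of the
noise history and one of the path:
\[
 F=\sum_{t=0}^Ta_t^\top X_t,\qquad
 G=\sqrt{2\eta}\sum_{t=0}^{T-1}b_t^\top\xi_t,\qquad
 h(x)=\eta\sum_{t=1}^{T-1}b_t^\top\bigl(\nabla U(x_t)-H_tx_t\bigr).
\]
The start is common and deterministic. Thus $\widehat\theta=\bar F$, and
\eqref{eq:parts} says that $F-G=\text{constant}-h(X)$. If
$b_0=\cdots=b_{T-1}=0$, then $F$ is constant and \eqref{eq:main} is trivial.
Otherwise $G$ is a nonzero linear function, with
$\Var G=2\eta\sum_{t=0}^{T-1}\|b_t\|^2$.

The gradient of $h$ in $x_t$ is
$\eta\bigl(\nabla^2U(x_t)-\nabla^2U(\E X_t)\bigr)b_t$. It is continuous and
bounded, and its norm is at most $\eta\rho\|b_t\|\,\|x_t-\E X_t\|$.
Lemma~\ref{lem:path} therefore gives
\[
 \Var(F-G)=\Var h(X)
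 \le\frac{2}{\eta m^2}\cdot\eta^2\rho^2\cdot\frac{2d}{m}
   \sum_{t=0}^{T-1}\|b_t\|^2
 =\frac{2\rho^2d}{m^3}\,\Var G .
\]
Substituting this in Lemma~\ref{lem:angle} proves \eqref{eq:main}.
\end{proof}

\end{document}
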